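# Archimedean copula identification, estimation and model selection via the radial equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf U$ follow an arbitrary $d$-dimensional copula $C$. The radial equation asks for a $d$-monotone generator $\varphi$ such that $\sum_i\varphi^{-1}(U_i)$ has the radial distribution associated with $\varphi$. We prove that a solution exists if and only if $C(u,\dots,u)<u$ on $(0,1)$, and that it is unique up to scale. Uniqueness holds in a Hölder-stable form, without smoothness or moment conditions. Consequently, selection by the radial information criterion of Qu, Zhou and Shen is strongly consistent in every dimension, provided that the true radial distribution is continuous, the true family is consistently estimated and the other families are separated from the truth. The equation also yields a strongly consistent rank-based estimator of an Archimedean copula, computed by a contraction. If $\sqrt\varphi$ is integrable, the generator is estimated at rate $n^{-1/2}$ on compact subintervals of $(0,\infty)$, up to scale, with a constant independent of $d$.

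**Keywords:** Archimedean copula; Radial distribution; Williamson transform; Identifiability; Model selection

## 1. Introduction

The dependence in a random vector with continuous margins is described by its copula $C$, the distribution function of a vector $\mathbf U=(U_1,\dots,U_d)$ with uniform margins. In insurance, finance and survival analysis, a common choice is an Archimedean copula
$$C_\varphi(\mathbf u)=\varphi\big(\varphi^{-1}(u_1)+\dots+\varphi^{-1}(u_d)\big),\tag{1}$$
which is specified by one univariate function, the generator $\varphi$.

Much of the inference for $\varphi$ rests on the Kendall distribution, the law of $C(\mathbf U)$. This law determines an Archimedean copula, as shown by Genest and Rivest (1993) for $d=2$, by Genest et al. (2011) for $d=3$, and by Dietrich (2026) for all $d$.

A second approach comes from McNeil and Nešlehová (2009). They attached to each generator a radial distribution $F_\varphi$ and showed that $\mathbf U\sim C_\varphi$ implies
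$$\varphi^{-1}(U_1)+\dots+\varphi^{-1}(U_d)\sim F_\varphi .\tag{2}$$
Responding to the question of Nelsen (2005) on how to choose an Archimedean family, Qu et al. (2010) proposed the radial information criterion (RIC). It selects the fitted family for which the data come closest to satisfying (2). They supported this rule by simulation.

The rule needs a converse of (2): a wrong generator must fail it. This is not a consequence of the one-to-one correspondence between $\varphi$ and $F_\varphi$, because the candidate enters both sides of (2). The results on Kendall distributions do not address it either. There each copula is evaluated under its own law, whereas here the candidate is evaluated under the law of the data. To our knowledge, the converse has not been proved in any dimension.

In this paper, we treat (2) as an equation for $\varphi$ and solve it for every copula.

1. A solution exists exactly when $C(u,\dots,u)<u$ on $(0,1)$. It is unique up to scale, and approximate solutions generate nearby copulas (Theorems 1 and 2).
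2. The RIC is strongly consistent if the true radial distribution is continuous, the true family is consistently estimated and the other families are separated from the truth. A smoothed minimum-distance version needs only the separation (Theorem 3).
3. A sample version of (2) defines a nonparametric estimator without tuning parameters. It is consistent for every Archimedean copula. If $\sqrt\varphi$ is integrable, it has a dimension-free root-$n$ bound on compact subintervals of $(0,\infty)$, up to scale (Theorem 4).

Three earlier ideas are related to the proofs. Lemma 3 localizes the principle of Crandall and Tartar (1980) that maps preserving order and integrals are nonexpansive in $L^1$. The proof of Theorem 1 first bounds a range of scaling factors and then shows that it collapses, a pattern also found in Dietrich (2026). Alternating between transformed data and an updated generator was proposed as a numerical procedure for elliptical copulas by Derumigny and Fermanian (2021).

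Section 2 collects the definitions. Section 3 solves the radial equation, and Section 4 treats selection and estimation. Examples follow in Section 5, and Section 6 concludes.

## 2. Archimedean copulas and the radial equation

### 2.1. Generators and radial distributions

Throughout, $d\ge2$, $\|\cdot\|$ is the supremum norm, $y_\pm=\max(\pm y,0)$ and $E[Y;A]=E[Y1_A]$. Put $k(s)=(1-s)_+^{d-1}$.

**Definition 1.** A generator is a continuous nonincreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ that is strictly decreasing where positive. The class $\Psi_d$ consists of the generators for which (1) is a $d$-dimensional copula.

These are the $d$-monotone generators. We use them through the following result (McNeil and Nešlehová, 2009, Theorems 2.2 and 3.1, Propositions 3.1 and 3.2).

**Lemma 1.** *The Williamson transform $\varphi(x)=\int k(x/r)\,dF_\varphi(r)$ is a bijection between distributions $F_\varphi$ on $(0,\infty)$ and generators $\varphi\in\Psi_d$. If $\mathbf U\sim C_\varphi$, then (2) holds. If $\mathbf S$ is uniform on the unit simplex, then $P(\mathbf S>\mathbf y)=k(y_1+\dots+y_d)$ for $\mathbf y\ge\mathbf 0$.*

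In particular, every $\varphi\in\Psi_d$ is convex. Two generators give the same copula if and only if they agree up to scale, that is, $\psi(x)=\varphi(\lambda x)$ for some $\lambda>0$ (Klement et al., 2000, Theorem 5.1).

We shall use the elementary relations
$$\int_0^\infty k(x/r)\,dx=\frac rd,\qquad 1-(d-1)s\le k(s)\le(1-s)_+\quad(s\ge0),\tag{3}$$
$$k(x/r)-k(x/r')=(d-1)\,x\int_{1/r}^{1/r'}(1-xs)_+^{d-2}\,ds,\tag{4}$$
where $y_+^0=1_{\{y>0\}}$. By (4), the function $|k(x/r)-k(x/r')|/x$ is nonincreasing in $x$.

### 2.2. The radial discrepancy

**Definition 2.** Let $\mathbf U$ take values in $(0,1)^d$ with distribution function $H$. For $\varphi\in\Psi_d$, put $R_\varphi=\sum_i\varphi^{-1}(U_i)$. We call $\varphi$ a *radial generator* of $H$ if $R_\varphi\sim F_\varphi$. The *radial discrepancy* is
$$\delta(H,\varphi)=\sup_{x>0}\big|E\,k(x/R_\varphi)-\varphi(x)\big|.$$

The discrepancy is unchanged by rescaling $\varphi$. By Lemma 1, it vanishes exactly for radial generators. Since $r\mapsto k(x/r)$ increases from $0$ to $1$, it is at most the Kolmogorov distance between the two sides of (2).

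**Lemma 2.** *For all $H,H'$ and $\varphi\in\Psi_d$, we have $|\delta(H,\varphi)-\delta(H',\varphi)|\le12^d\|H-H'\|$.*

**Proof.** By rescaling, it suffices to compare the two expectations of $h(R_\varphi)$, where $h(r)=1-k(1/r)$. This function equals $1$ for $r\le1$ and $\sum_{j=1}^{d-1}(-1)^{j-1}\binom{d-1}{j}r^{-j}$ for $r\ge1$.

The derivative $h^{(d-2)}$ is locally absolutely continuous, and $h^{(d-1)}$ has a single jump, of absolute size $(d-1)!$. Also $r^ih^{(i)}(r)\to0$ as $r\to\infty$. Repeated integration by parts gives
$$h(r)=\int k(r/t)\,\nu(dt),\qquad \nu(dt)=\frac{(-1)^dt^{d-1}}{(d-1)!}\,dh^{(d-1)}(t).$$
Termwise integration bounds the total variation of $\nu$ by $\sum_{j=0}^{d-1}\binom{d-1}{j}\binom{d-1+j}{j}\le6^{d-1}$. With $\mathbf S$ as in Lemma 1 and independent of $\mathbf U$,
$$E\,h(R_\varphi)=\int P\big(U_i>\varphi(tS_i)\text{ for all }i\big)\,\nu(dt).$$
By inclusion–exclusion, replacing $H$ by $H'$ changes the integrand by at most $2^d\|H-H'\|$. □

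## 3. Solution of the radial equation

### 3.1. Uniqueness and stability

Fix a copula $C$, a vector $\mathbf U\sim C$ and $\varphi,\psi\in\Psi_d$. Write
$$f=\varphi^{-1},\quad g=\psi^{-1},\quad R=R_\varphi,\quad T=R_\psi,\quad M=\min_iU_i,\quad \Delta=\delta(C,\varphi)+\delta(C,\psi).$$
For a given $\lambda>0$, put
$$w(x)=\varphi(x)-\psi(x/\lambda),\qquad Z(x)=k(x/R)-k\big(x/(\lambda T)\big).$$
Then $|w-EZ|\le\Delta$. Neither $R$ nor $T$ need have a finite mean, so we compare the generators locally.

**Lemma 3.** *Let $u\in(0,1)$ and $L=f(u)$.*

*(a) We have $\int_0^Lw_+\,dx\ge\int_0^\infty E[Z_+;M\ge u]\,dx$.*

*(b) If $f(v)-\lambda g(v)\ge\tau>0$ for some $v\in[u,1)$, then some $x\in(0,L)$ satisfies*
$$E[Z(x);M<u]\ge-2\Delta x/\tau .$$

**Proof.** (a) The number $w(x)_+$ is the Lebesgue measure of $\{v:\lambda g(v)\le x<f(v)\}$. Since $f\le L$ on $[u,1)$ and each $U_i$ is uniform,
$$\int_0^Lw_+\,dx\ge\int_u^1(f-\lambda g)_+\,dv\ge\frac1d\,E[(R-\lambda T)_+;M\ge u].$$
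By (3), $\int_0^\infty Z_+\,dx=(R-\lambda T)_+/d$.

(b) The set $A=\{x\in(0,L):w(x)>0\}$ contains $(\lambda g(v),f(v))$, so its measure satisfies $|A|\ge\tau$. We have
$$\int_Aw\,dx\le\int_AE[Z;M<u]\,dx+\int_0^\infty E[Z_+;M\ge u]\,dx+\Delta|A|.$$
Hence (a) gives $\int_AE[Z;M<u]\,dx\ge-\Delta|A|$. The claim follows because $\int_Ax\,dx\ge|A|^2/2\ge\tau|A|/2$. □

**Theorem 1.** *Let $\gamma=1/(14000\,d^6\ln d)$. For every $d$-dimensional copula $C$ and all $\varphi,\psi\in\Psi_d$,*
$$\|C_\varphi-C_\psi\|\le d\,\big\{\delta(C,\varphi)+\delta(C,\psi)\big\}^{\gamma}.$$

**Proof.** Let $\|C_\varphi-C_\psi\|=d\varepsilon>0$, so that $\varepsilon\le1/d\le1/2$. Define
$$K=4d^3,\quad N=\lceil28K^2\ln(1/\varepsilon)\rceil,\quad \sigma=\frac{\varepsilon^4}{64dK^{2N}},\quad \tau=K^{-3N},\quad \xi=\frac{24d^2\tau}{\sigma}.$$
We prove that $\Delta>\tau^2$. This suffices, since $N\le29K^2\ln(1/\varepsilon)$ and $\ln K\le5\ln d$ give $\tau^2\ge\varepsilon^{1/\gamma}$.

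Suppose that $\Delta\le\tau^2$. From $2^N\ge\varepsilon^{-21}$ we obtain
$$(N+1)\xi=1536(N+1)d^3\varepsilon^{-4}K^{-N}<\varepsilon^{-18}2^{-N}\le\varepsilon/4.\tag{5}$$
In particular,
$$\Delta K^N\le\tau\le\frac{\sigma}{4d^2}\le\frac{\varepsilon^4}{128}.\tag{6}$$

*Step 1: normalization.* After exchanging $\varphi$ and $\psi$ if necessary, choose $\mathbf z$ with
$$u_0:=C_\psi(\mathbf z)=C_\varphi(\mathbf z)+d\varepsilon.$$
Then $0<u_0<1$ and all $z_i\ge u_0$. Rescale so that $f(u_0)=g(u_0)=1$. Thus $\sum_i g(z_i)=1$, while $r=\sum_if(z_i)\le d$ satisfies $\varphi(1)-\varphi(r)=d\varepsilon$.

By convexity, $\varphi$ is 1-Lipschitz on $[1,\infty)$, so $r-1\ge d\varepsilon$. Hence some coordinate $v_0\in[u_0,1)$ of $\mathbf z$ satisfies
$$f(v_0)-g(v_0)\ge\varepsilon.\tag{7}$$
Convexity and $\varphi(1)-\varphi(d)\ge d\varepsilon$ also give
$$\varphi(x)-\varphi(y)\ge\varepsilon(y-x)\qquad(0\le x\le1,\ x\le y\le d).\tag{8}$$
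For $u\le u_0$, put
$$p(u)=E[1/R;M<u],\qquad q(u)=E[1/T;M<u].$$
On $\{M<u_0\}$ we have $R,T\ge1$, so $p(u),q(u)\le\min(1,du)$.

*Step 2: the tails cannot be light.* Take $\lambda=1+\varepsilon/2$ and $x^*=f(v_0)-\varepsilon/2$. By (7), $x^*\in[\varepsilon/2,1]$ and $x^*\ge\lambda g(v_0)$. By (8),
$$w(x^*)\ge\varphi(x^*)-v_0\ge\varepsilon^2/2,\qquad w(\lambda)=\varphi(\lambda)-\varphi(1)\le-\varepsilon^2/2.$$
Thus $EZ_+(x^*)$ and $EZ_-(\lambda)$ are at least $\varepsilon^2/4$. Since $Z_\pm(x)/x$ are nonincreasing,
$$\min\{EZ_+(x),EZ_-(x)\}\ge\varepsilon^2x/8\qquad(0<x\le\varepsilon/2).$$

Let $u\le u_0$ and $L=f(u)$. Integrate
$$w_+\le EZ_+-\min(EZ_+,EZ_-)+\Delta$$
over $(0,L)$ and use Lemma 3(a). As $Z_+(x)\le (d-1)x/T$ by (3), we get
$$\frac{\varepsilon^4}{64}\le\int_0^LE[Z_+;M<u]\,dx+\Delta L\le\frac{dL^2q(u)}2+\Delta L.$$
By (6), $q(u)\ge\sigma$ whenever $1\le f(u)\le K^N$. Since $q(u)\to0$ as $u\to0$, the function $f$ takes values above $K^N$.

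For $0\le j\le N$ we may therefore define
$$u_j=\varphi(K^j)>0,\qquad p_j=p(u_j),\qquad q_j=q(u_j)\ge\sigma.$$

*Step 3: bounds on the ratio $f/g$.* Put
$$\lambda_j=\max_{u_j\le v<1}\frac{f(v)-\tau}{g(v)},\qquad \mu_j=\max_{u_j\le v<1}\frac{g(v)-\tau}{f(v)}.$$
The maxima exist because the ratios are continuous, equal $1-\tau$ at $u_0$ and are negative near $1$. Both sequences are nondecreasing and at least $1-\tau\ge1/2$.

Apply Lemma 3(b), and then apply it with the generators exchanged. This gives $0<x_j<f(u_j)$ and $0<y_j<g(u_j)$ such that
$$\begin{aligned}
E\big[k(x_j/R)-k(x_j/(\lambda_jT));M<u_j\big]&\ge-2\tau x_j,\\
E\big[k(y_j/T)-k(y_j/(\mu_jR));M<u_j\big]&\ge-2\tau y_j.
\end{aligned}\tag{9}$$
On $\{M<u_j\}$ we have $x_j<R$ and $y_j<T$. Hence (3) yields
$$p_j\le(d-1)q_j/\lambda_j+2\tau,\qquad q_j\le(d-1)p_j/\mu_j+2\tau.$$
By (6), $2\tau\le q_j/d$, so $\mu_jq_j\le dp_j$ and $p_j\ge\sigma/(2d)$. Then also $2\tau\le p_j/d$, so $\lambda_jp_j\le dq_j$. Consequently,
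$$\lambda_j\mu_j\le d^2,\qquad \lambda_j\le2d^2,\qquad \sigma\le q_j\le2dp_j.\tag{10}$$

The definitions also give $(1-\tau)g(u_j)\le\mu_NK^j$ and $(1-\tau)K^i\le\lambda_Ng(u_i)$. Therefore
$$g(u_j)/g(u_i)\le2d^2K^{j-i}\qquad(j\le i\le N).\tag{11}$$

*Step 4: a recursion for the oscillation.* Let $\ell_j=1/\mu_j$, $\omega_j=\lambda_j-\ell_j$ and $V=R/T$. By (7),
$$\omega_0\ge(1+\varepsilon-\tau)-(1+2\tau)\ge\varepsilon/2.\tag{12}$$

Fix $j$. By (4), the two differences inside (9) equal
$$(d-1)x_j\,\kappa\,\frac{V-\lambda_j}{\lambda_jR}\qquad\text{and}\qquad(d-1)y_j\,\kappa'\,\frac{\ell_j-V}{R}.$$
Here $\kappa\in[0,1]$ is the mean of $(1-x_js)_+^{d-2}$ for $s$ between $1/R$ and $1/(\lambda_jT)$. Likewise, $\kappa'\in[0,1]$ is the mean of $(1-y_js)_+^{d-2}$ between $1/T$ and $1/(\mu_jR)$. Thus (9) and (10) give
$$E\Big[\frac{\kappa(\lambda_j-V)+\kappa'(V-\ell_j)}R;M<u_j\Big]\le\frac{2\tau(\lambda_j+1)}{d-1}\le9d\tau.$$
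Since $\omega_j=(\lambda_j-V)+(V-\ell_j)$, it follows that
$$\omega_jp_j\le E\Big[\frac{(1-\kappa)(\lambda_j-V)_++(1-\kappa')(V-\ell_j)_+}R;M<u_j\Big]+9d\tau.\tag{13}$$

If $V<\lambda_j$, the mean defining $\kappa$ involves only $s\le1/R$, so $1-\kappa\le d\,f(u_j)/f(M)$. Similarly, $V>\ell_j$ implies $1-\kappa'\le d\,g(u_j)/g(M)$. On $\{M<u_i\}$ with $i>j$, both bounds are at most $2d^3K^{j-i}\le2^{j-i}$, by (11). Hence, for every $i\ge j$, the numerator in (13) is at most $2^{j-i}Q$ on $\{M<u_i\}$, where
$$Q=(\lambda_j-V)_++(V-\ell_j)_+=\max(\lambda_j,V)-\min(\ell_j,V).$$

On $\{u_{i+1}\le M<u_i\}$ we have $R\le\lambda_{i+1}T+d\tau$, $T\le\mu_{i+1}R+d\tau$ and $T\ge1$. So
$$\ell_{i+1}-2d\tau\le V\le\lambda_{i+1}+d\tau,$$
and $Q\le\omega_{i+1}+3d\tau$ there. On the remaining event, (10) gives
$$E[Q/R;M<u_N]\le\lambda_Np_N+q_N\le3d^2p_N.$$
Substituting into (13), we obtain $\omega_jp_j\le J_j+12d\tau$, where
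$$J_j=\sum_{i=j}^{N-1}2^{j-i}\omega_{i+1}(p_i-p_{i+1})+2^{j-N}\,3d^2p_N.$$

*Step 5: contraction.* Put $\Omega_j=J_j/p_j$ and $\pi_j=p_{j+1}/p_j\in(0,1]$. Then $\Omega_N=3d^2$, and $\omega_j\le\Omega_j+\xi$ by (10). The identity $J_j=\omega_{j+1}(p_j-p_{j+1})+J_{j+1}/2$ now gives
$$\Omega_j\le(1-\pi_j/2)\,\Omega_{j+1}+\xi.$$
By the arithmetic–geometric mean inequality,
$$\frac1N\sum_{j<N}\pi_j\ge\Big(\frac{p_N}{p_0}\Big)^{1/N}\ge\frac1{K^2}\Big(\frac{\varepsilon^4}{128d^2}\Big)^{1/N}\ge\frac1{2K^2}.$$
Using (5), we conclude that
$$\omega_0\le3d^2e^{-N/(4K^2)}+(N+1)\xi<3d^2\varepsilon^7+\varepsilon/4<\varepsilon/2.$$
This contradicts (12). □

**Remark 1.** Taking $C=C_\varphi$ and using Lemma 2 gives
$$12^{-d}\,\delta(C_\varphi,\psi)\le\|C_\varphi-C_\psi\|\le d\,\delta(C_\varphi,\psi)^\gamma.$$
Thus the one-dimensional comparison behind the RIC separates all Archimedean copulas of a given dimension, uniformly. The exponent is very small and has not been optimized.

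### 3.2. The radial equation for ranks

Take an i.i.d. sample of size $n$ with continuous margins and copula $C$. Let $\mathbf U_t=(U_{1t},\dots,U_{dt})$ be the unobserved uniform vectors, and let $\rho_{it}$ be the observed rank of $U_{it}$ among $U_{i1},\dots,U_{in}$.

Write $H_n$ for the empirical distribution function of the $\mathbf U_t$, and set $\zeta_n=\|H_n-C\|$. By Kiefer (1961),
$$P(\zeta_n>s)\le c_d\,e^{-ns^2}\qquad(s>0),\tag{14}$$
where $c_d$ depends only on $d$. In particular, $\zeta_n\to0$ almost surely. Put $B=12^d(d+1)$.

**Lemma 4.** *Choose any $v_j\in((j-1)/n,j/n)$, and let $C_n$ be the empirical distribution function of the points $(v_{\rho_{1t}},\dots,v_{\rho_{dt}})$. Then $\|C_n-C\|\le(d+1)\zeta_n$, and $|\delta(C_n,\psi)-\delta(C,\psi)|\le B\zeta_n$ for all $\psi\in\Psi_d$.*

**Proof.** The $j$th order statistic of each coordinate is within $\zeta_n$ of both $(j-1)/n$ and $j/n$. Hence $|v_{\rho_{it}}-U_{it}|\le\zeta_n$. The first bound follows because $C$ is 1-Lipschitz in each argument. The second follows from Lemma 2. □

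For an integrable nonincreasing function $\psi:(0,\infty)\to[0,1]$, let $\psi^{-1}(u)$ be the length of $\{x:\psi(x)>u\}$. For generators and $u\in(0,1)$, this is the usual inverse. Define scores and radii by
$$s_j(\psi)=n\int_{(j-1)/n}^{j/n}\psi^{-1}(u)\,du,\qquad r_t(\psi)=\sum_{i=1}^ds_{\rho_{it}}(\psi).$$
For $\mathbf r\in[0,\infty)^n$, with the convention $k(x/0)=0$, put
$$\varphi_{\mathbf r}(x)=\frac1{n+1}\Big\{k(x)+\sum_{t=1}^nk(x/r_t)\Big\},\qquad \Gamma(\mathbf r)=\big(r_t(\varphi_{\mathbf r})\big)_{t=1}^n.$$

**Proposition 1.** *The map $\Gamma$ is an $l_1$-contraction with factor $n/(n+1)$. Its iterates therefore converge, from any starting point, to a unique fixed point $\hat{\mathbf r}$. The function $\hat\varphi_n=\varphi_{\hat{\mathbf r}}$ belongs to $\Psi_d$ and satisfies*
$$d\int_0^\infty\hat\varphi_n\,dx=1,\qquad \delta(C,\hat\varphi_n)\le(B+2)\zeta_n.$$

**Proof.** Each score occurs exactly $d$ times among the radii. Hence
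$$\sum_{t=1}^n\big(r_t(\varphi)-r_t(\psi)\big)_+\le dn\int_0^1(\varphi^{-1}-\psi^{-1})_+\,du=dn\int_0^\infty(\varphi-\psi)_+\,dx.\tag{15}$$
By (3), $\int|\varphi_{\mathbf r}-\varphi_{\mathbf r'}|\,dx\le\|\mathbf r-\mathbf r'\|_1/(d(n+1))$. Together these prove the contraction property.

Suppose that exactly $m\ge1$ coordinates of $\hat{\mathbf r}$ vanish. Then
$$\hat\varphi_n(0+)=1-\frac m{n+1}>\frac{n-m}n,$$
so $s_j(\hat\varphi_n)>0$ for $j\le n-m+1$. At most $m-1$ radii can then vanish, a contradiction. Thus $\hat\varphi_n\in\Psi_d$ by Lemma 1.

Summing the fixed point equations gives $\sum_t\hat r_t=\frac n{n+1}(1+\sum_t\hat r_t)$. Hence $\sum_t\hat r_t=n$ and $d\int\hat\varphi_n\,dx=1$.

Finally, $s_j(\hat\varphi_n)=\hat\varphi_n^{-1}(v_j)$ for some $v_j\in((j-1)/n,j/n)$. Under the corresponding $C_n$, the variable $R_{\hat\varphi_n}$ has the empirical law of $\hat r_1,\dots,\hat r_n$. Therefore $\delta(C_n,\hat\varphi_n)\le1/(n+1)$. This is at most $2\zeta_n$, because the margins of $H_n$ have jumps $1/n$. Lemma 4 completes the proof. □

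### 3.3. Existence for an arbitrary copula

**Theorem 2.** *Let $C$ be any $d$-dimensional copula.*

*(a) There is a unique copula $\mathcal A(C)$ such that*
$$\|C_\psi-\mathcal A(C)\|\le d\,\delta(C,\psi)^\gamma\qquad\text{for all }\psi\in\Psi_d.$$

*(b) The map $\mathcal A$ fixes every Archimedean copula, and $\|\mathcal A(C)-\mathcal A(C')\|\le2d\,\|C-C'\|^\gamma$.*

*(c) The copula $C$ has a radial generator $\varphi$ if and only if $C(u,\dots,u)<u$ for all $u\in(0,1)$. In that case $\varphi$ is unique up to scale, and $\mathcal A(C)=C_\varphi$.*

**Proof.** (a) Proposition 1, applied along one realization with $\zeta_n\to0$, gives $\psi_n\in\Psi_d$ with $\delta_n:=\delta(C,\psi_n)\to0$. By Theorem 1, the copulas $C_{\psi_n}$ form a Cauchy sequence, and their limit satisfies the stated inequality. Any copula satisfying that inequality must equal this limit.

(b) The first claim follows from $\delta(C_\varphi,\varphi)=0$. For the second, Lemma 2 gives $\limsup_n\delta(C',\psi_n)\le12^d\|C-C'\|$. Apply (a) to $C'$ and note that $12^{d\gamma}\le2$.

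(c) Uniqueness and the identity $\mathcal A(C)=C_\varphi$ follow from (a).

For necessity, suppose that $\varphi$ is a radial generator and $C(z,\dots,z)=z$ for some $z\in(0,1)$. Almost surely, all coordinates of $\mathbf U$ lie on the same side of $z$. With $L=\varphi^{-1}(z)$,
$$\int_0^L\varphi\,dx=zL+\int_z^1\varphi^{-1}\,du=zL+\frac1dE[R_\varphi;M>z].$$
The left side also equals $E\int_0^Lk(x/R_\varphi)\,dx$. The inner integral is strictly less than $L$ and at most $R_\varphi/d$. Since $P(M\le z)=z>0$, this is a contradiction.

For sufficiency, rescale $\psi_n$ so that $g_n=\psi_n^{-1}$ satisfies $g_n(1/2)=1$. The diagonal condition implies $P(M<u)>u$, since equality would force the events $\{U_i<u\}$ to coincide almost surely. By continuity, each $u\in(0,1)$ admits $0<v<u<v'<1$ with $P(M<v)>v'$.

Evaluate the discrepancy at $x=g_n(v')$. On $\{M<v\}$ we have $R_{\psi_n}\ge g_n(v)$, so (3) gives
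$$v'+\delta_n\ge P(M<v)\Big\{1-(d-1)\frac{g_n(v')}{g_n(v)}\Big\}.$$
Thus the oscillation of $\ln g_n$ on $[v,v']$ is bounded in $n$. By a finite covering, $\ln g_n$ is uniformly bounded on each compact subinterval of $(0,1)$.

By Helly's theorem, a subsequence of $g_n$ converges pointwise to some $g:(0,1)\to(0,\infty)$. Let $\varphi\in\Psi_d$ be the generator whose radial distribution is the law of $\sum_ig(U_i)$. Along the subsequence, dominated convergence and $\delta_n\to0$ give $\psi_n\to\varphi$ pointwise. Since $\varphi$ is continuous and strictly decreasing where positive, $g_n\to\varphi^{-1}$ on $(0,1)$. Hence $g=\varphi^{-1}$, and (2) holds. □

## 4. Selection and estimation by the radial criterion

### 4.1. Model selection

Let $C_n$ be as in Lemma 4, with $v_j=j/(n+1)$. For $\psi\in\Psi_d$, the observed radii are $x_t=\sum_i\psi^{-1}(\rho_{it}/(n+1))$. Denote their order statistics by $x_{(t)}$ and their empirical distribution function by $\hat F_\psi$. Consider
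$$D_n^S(\psi)=\delta(C_n,\psi),\qquad D_n^K(\psi)=\|\hat F_\psi-F_\psi\|,\qquad D_n^Q(\psi)=\frac1n\sum_{t=1}^n\Big(\frac tn-F_\psi(x_{(t)})\Big)^2.$$
The second is the Kolmogorov form of the RIC. When the radii have no ties, the third is the quadratic form of Qu et al. (2010, Eq. (7)), divided by $n$. The first is a smoothed version.

**Theorem 3.** *Let $C$ have radial generator $\varphi$; for example, let $C=C_\varphi$. Let $\mathcal M_1,\dots,\mathcal M_m\subset\Psi_d$ be competing families, and put $\mathcal M'=\mathcal M_2\cup\dots\cup\mathcal M_m$. Assume that $\varphi\in\mathcal M_1$ and*
$$\eta=\inf_{\psi\in\mathcal M'}\|C_\psi-C_\varphi\|>0.$$

*(a) There is $c>0$, depending only on $d$ and $\eta$, such that*
$$P\Big(\inf_{\mathcal M_1}D_n^S<\inf_{\mathcal M'}D_n^S\Big)\ge1-c_de^{-cn}.$$

*(b) Suppose also that $F_\varphi$ is continuous and that estimates $\hat\psi_n\in\mathcal M_1$ converge pointwise to $\varphi$ almost surely. Then, for each of the three criteria, almost surely*
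$$D_n(\hat\psi_n)<\inf_{\mathcal M'}D_n\qquad\text{for all large }n.$$
*Thus $\mathcal M_1$ is eventually selected, however the other families are fitted.*

**Proof.** Put $\beta=(\eta/d)^{1/\gamma}$. Theorem 1 and Lemma 4 give
$$D_n^S(\varphi)\le B\zeta_n,\qquad \inf_{\mathcal M'}D_n^S\ge\beta-B\zeta_n.\tag{16}$$
Part (a) follows from (14).

For (b), let $b=\max_t|t/n-F_\psi(x_{(t)})|$. Monotonicity gives $D_n^K(\psi)\le b+1/n$. It also shows that at least $nb/2$ consecutive indices, starting or ending at a maximizing index, have deviation at least $b/2$. Hence $D_n^Q(\psi)\ge b^3/8$, and
$$D_n^S\le D_n^K\le2(D_n^Q)^{1/3}+1/n.$$
By (16), the infimum of each criterion over $\mathcal M'$ almost surely has a positive lower limit.

It remains to show that $D_n(\hat\psi_n)\to0$. Almost surely, $C_n\to C$ weakly and $\hat\psi_n^{-1}\to\varphi^{-1}$ locally uniformly on $(0,1)$. Hence $\hat F_{\hat\psi_n}\to F_\varphi$ weakly.

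Any subsequential weak limit of $F_{\hat\psi_n}$ on $[0,\infty]$ has Williamson transform $\varphi$. It has no mass at the endpoints, because $\varphi(0+)=1$ and $\varphi(\infty)=0$. By Lemma 1 it equals $F_\varphi$.

Since $F_\varphi$ is continuous, both convergences are uniform, and the largest jump of $\hat F_{\hat\psi_n}$ tends to zero. All three criteria therefore tend to zero at $\hat\psi_n$. □

### 4.2. Nonparametric estimation

The estimator $\hat\varphi_n$ of Proposition 1 depends only on the ranks and always generates a $d$-dimensional copula.

**Theorem 4.** *(a) For every copula $C$,*
$$\|C_{\hat\varphi_n}-\mathcal A(C)\|\le2d\,\zeta_n^\gamma.$$
*In particular, $C_{\hat\varphi_n}\to C$ almost surely whenever $C$ is Archimedean.*

*(b) Suppose that $C$ has a radial generator $\varphi$ with $\Lambda=\int_0^\infty\sqrt{\varphi(x)}\,dx<\infty$. Then, for all $n\ge1$, $d\ge2$ and $0<a<b<\infty$,*
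$$E\Big[\inf_{\lambda>0}\ \sup_{a\le x\le b}|\hat\varphi_n(\lambda x)-\varphi(x)|\Big]\le\frac{24\,b\,\Lambda}{a^2\sqrt n}.$$

**Proof.** Part (a) follows from Proposition 1, Theorem 2(a) and $(B+2)^\gamma\le2$.

For (b), define an additional radius $r_0(\psi)=d\int_0^\infty\psi\,dx$. Let $\tilde F$ be the empirical distribution function of $r_0(\varphi),\dots,r_n(\varphi)$, and let $\tilde\varphi$ be its Williamson transform. Put
$$W=\frac1d\int_0^\infty|\tilde F-F_\varphi|\,dr.$$
Integration by parts gives
$$\tilde\varphi(x)-\varphi(x)=\int_0^\infty(F_\varphi-\tilde F)(r)\,\partial_rk(x/r)\,dr.$$
The kernel $\partial_rk(x/r)$ lies between $0$ and $4/(d\,x)$, and its integral over $x$ is $1/d$. Thus
$$\int_0^\infty|\tilde\varphi-\varphi|\,dx\le W,\qquad|\tilde\varphi(x)-\varphi(x)|\le4W/x.\tag{17}$$

Let $\psi(x)=\hat\varphi_n(\lambda x)$. By Proposition 1,
$$\psi(x)=\frac1{n+1}\sum_{t=0}^nk(x/r_t(\psi)).$$
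Write $w=\tilde\varphi-\psi=w_1-w_2$, where $w_1$ and $w_2$ are the averages over $0\le t\le n$ of the positive and negative parts of $k(x/r_t(\varphi))-k(x/r_t(\psi))$. By (3), (15) and (17),
$$\int_0^\infty w_1\,dx\le\int_0^\infty(\varphi-\psi)_+\,dx\le\int_0^\infty w_+\,dx+W.$$
Since $w_+=w_1-\min(w_1,w_2)$, for every $\lambda$ we have
$$\int_0^\infty\min(w_1,w_2)\,dx\le W.\tag{18}$$

The quantity $\max_{[a,b]}w+\min_{[a,b]}w$ is continuous in $\lambda$ and negative for small $\lambda$. It is nonnegative for large $\lambda$, because $\hat\varphi_n$ has compact support. Choose $\lambda$ at which it vanishes, and put $s=\max_{[a,b]}|w|$.

Both $w_1$ and $w_2$ are at least $s$ somewhere in $[a,b]$. As $w_1(x)/x$ and $w_2(x)/x$ are nonincreasing, $\min(w_1,w_2)\ge sx/b$ on $(0,a]$. So (18) gives $s\le2bW/a^2$, and (17) gives
$$\sup_{[a,b]}|\psi-\varphi|\le6bW/a^2.$$

It remains to show that $EW\le4\Lambda/\sqrt n$. The variables $R_t=\sum_i\varphi^{-1}(U_{it})$ are i.i.d. with law $F_\varphi$ and mean $r_0(\varphi)$. Let $F_n$ be their empirical distribution function. The triangle inequality gives
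$$W\le\frac1{nd}\sum_{t=1}^n|r_t(\varphi)-R_t|+\frac1d\int_0^\infty|F_n-F_\varphi|\,dr+\frac{2r_0(\varphi)}{d(n+1)}.\tag{19}$$
With $U_{i(j)}$ denoting order statistics, the first term is at most
$$\frac1d\sum_{i,j}\int_{(j-1)/n}^{j/n}\big|\varphi^{-1}(u)-\varphi^{-1}(U_{i(j)})\big|\,du
=\frac1d\sum_i\int_0^\infty\Big|\varphi(x)-\frac1n\sum_t1_{\{U_{it}<\varphi(x)\}}\Big|\,dx.$$
By the binomial variance bound, its expectation is at most $\Lambda/\sqrt n$.

Next, $\varphi(r/d)\ge k(1/d)\{1-F_\varphi(r)\}\ge\{1-F_\varphi(r)\}/e$. The same variance bound shows that the second term of (19) has expectation at most $\sqrt e\,\Lambda/\sqrt n$. The third term is at most $2\Lambda/(n+1)\le\Lambda/\sqrt n$. Since $2+\sqrt e<4$, the proof is complete. □

## 5. Examples

### 5.1. The five classical families

Qu et al. (2010) compare the Clayton, Gumbel, Frank, Ali–Mikhail–Haq (AMH) and Joe families. Take their positive-dependence ranges, respectively $\theta>0$, $\theta>1$, $\theta>0$, $0<\theta<1$ and $\theta>1$. The generators are Laplace transforms of gamma, positive stable, logarithmic, geometric and Sibuya laws. Hence the families are disjoint and their radial distributions are continuous.

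At the ends of these ranges the copulas tend to independence or comonotonicity, except that AMH tends to the Clayton copula with $\theta=1$. Apart from that one copula, every member of each family is therefore separated from the other four. Theorem 3(b) then applies in every dimension, with any strongly consistent parameter estimator.

The integrability condition of Theorem 4(b) holds for all these generators except Clayton with $\theta\ge1/2$.

### 5.2. Non-Archimedean data

Every copula with a positive density satisfies the diagonal condition. Nonsingular Gaussian and Student copulas thus have Archimedean generators that satisfy (2) exactly. A perfect radial fit therefore does not show that the data are Archimedean.

The radial fit can also differ from the Kendall fit. The bivariate copula with density $1+\sin2\pi(v-u)$ has symmetrized density $1$, so every symmetric statistic has the same law as under independence. Hence $\mathcal A(C)$ is the independence copula. Kendall's tau, however, equals $1/(2\pi^2)$, so the Kendall distribution is not that of independence.

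### 5.3. Large dimension

Let $\varphi$ be the Laplace transform of a positive frailty, and let $Y_t$ be the frailty of observation $t$. Given the frailties, observation $s\ne t$ lies below observation $t$ in all coordinates with probability $\{Y_t/(Y_s+Y_t)\}^d$. For fixed $n$ and $d\to\infty$, the empirical Kendall distribution is therefore the same point mass for every such $\varphi$, with probability tending to one.

Averaging bivariate estimators, as in Neumann and Dickhaus (2019), avoids this degeneracy but does not ensure $d$-monotonicity. The estimator $\hat\varphi_n$ is always $d$-monotone. When $\Lambda<\infty$, its bound in Theorem 4(b) holds however large $d$ is relative to $n$.

## 6. Conclusion

The radial equation is solvable exactly for the copulas whose diagonal lies strictly below the identity on $(0,1)$. Its solution is unique up to scale and stable. This supplies the converse that radial model selection requires, and it leads to a computable nonparametric estimator in any dimension.

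The optimal exponent in Theorem 1, the limit law of $\hat\varphi_n$ and its exact rate for heavy-tailed generators are not determined here. Its finite-sample performance has not been studied numerically.
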